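# Multiscale Non-stationary Stochastic Bandits: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multiscale-LinUCB algorithm of Ding, Hsieh and Sharpnack handles piecewise-stationary linear bandits by testing each arm for a change and resetting the arms that fail the test. We give a short, elementary proof of its regret bound. False alarms are excluded by the minimizing property of least squares, and detection follows from the triangle inequality. The only concentration inequalities needed are the scalar sub-Gaussian tail bound and the Chernoff bound. The argument also halves the LinUCB term and removes the restriction $\xi<2$ on the conditioning constant.

## 1 Introduction

In a stochastic linear bandit, a player repeatedly chooses one of $K$ arms, each with a mean reward that is linear in a known $p$-dimensional feature vector. LinUCB [Li et al., 2010] learns the coefficients by regression and plays optimistically. If the coefficients jump, old observations mislead it, and it may never return to an arm that has become the best.

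Ding, Hsieh and Sharpnack [2020], cited below as DHS, address this with Multiscale-LinUCB. Their algorithm reserves a sparse random set of rounds for each arm and scans those observations for a change in the regression. Their main result, Theorem 1, bounds the regret over $T$ rounds by

$$
\frac{4DC_\xi\,p\sqrt{T\log T}\,\Delta}{\underline\delta^2}+2D\,R_{\mathrm{LinUCB}}(S_{\max})+K\Delta\sqrt{T\log T}. \tag{1}
$$

Here $D$ counts the changepoints, $\underline\delta$ is the smallest change, $\Delta$ is the largest gap, and $S_{\max}$ is the length of the longest stationary period.

In this paper we prove (1) with three simplifications.

1. DHS express the test statistic through nested projections, recenter the parameters, expand two quadratic forms, and compare these by a chain of matrix inequalities. We replace that calculation with the triangle inequality.
2. DHS control the noise with the Hanson–Wright inequality. Their threshold has order $p\log T$, so it is enough to bound $p$ scalar coordinates one at a time.
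3. DHS estimate missed changes, delays and false alarms separately. We use one event on which each change causes exactly one reset. There is then no false-alarm cost, and the factor 2 in (1) disappears.

The wording of DHS leaves three points open: which regions their conditioning assumption covers, where the algorithm checks it, and what $R_{\mathrm{LinUCB}}$ means when only some arms are reset. We state each in the form their proof needs. For the first, Appendix C shows that (1) is false if the assumption covers only complete stationary periods.

**Related Works:** Splitting the regret into exploration, delay and stationary terms is standard [Liu et al., 2018; Cao et al., 2019; Besson et al., 2022], and we keep this outline from DHS. Huang et al. [2025] and Gerogiannis et al. [2026] give modular versions, with disjoint windows before and after each change as used here. Xu et al. [2020] analyze a sliding-window detector for disjoint linear models. These last three analyses concern other detectors and restart the whole learner, so they do not yield (1). We know of no proof of (1) other than the original.

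The statistic is essentially the numerator of the test of Chow [1960], and its description as a minimum is textbook least squares. Yu et al. [2020] use one uniform noise event to control both false alarms and delays for a scalar mean. Lemma 1(b) below is a regression form of the familiar idea that a change is visible once two confidence regions separate; see, for example, Mukherjee and Maillard [2019].

## 2 Methodology

The model, assumptions and algorithm in this section come from DHS.

### 2.1 Problem Formulation

There are $K\ge2$ arms, with features $x_{t,i}\in\mathbb R^p$ fixed in advance. Intervals are sets of integer rounds. Arm $i$ has changepoints $1=c_{i,0}<\dots<c_{i,\gamma_i}=T+1$. Its $j$-th stationary period $[c_{i,j-1},c_{i,j})$ has length $S_{i,j}$, and during that period its reward is

$$
y_{t,i}=\mu_{t,i}+\eta_{t,i},\qquad \mu_{t,i}=x_{t,i}^\top\theta_{i,j}.
$$

A *change* is a pair $(i,j)$ with $1\le j<\gamma_i$. Its size is

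$$
\delta_{i,j}=\min_{c_{i,j-1}\le t<c_{i,j+1}}\big|x_{t,i}^\top(\theta_{i,j}-\theta_{i,j+1})\big|.
$$

We suppose there is at least one change, so that $\underline\delta=\min\delta_{i,j}$ is defined. Let $\mathcal C$ be the set of all changepoints of all arms, let $D=|\mathcal C|$, and let $S_{\max}$ be the largest distance between consecutive points of $\mathcal C$. Put $\Delta=\max_{t,i,k}(\mu_{t,k}-\mu_{t,i})$. If arm $I_t$ is played in round $t$, the regret is

$$
R(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_{t,i}-\mu_{t,I_t}\Big).
$$

### 2.2 Piecewise-stationary Environment

**Assumption 1 (Sub-Gaussian reward).** The $\eta_{t,i}$ are independent, and $\mathbb E e^{\lambda\eta_{t,i}}\le e^{\lambda^2/2}$ for all real $\lambda$.

**Assumption 2 (Detectability).** For a constant $C'$, every change satisfies

$$
\min(S_{i,j},S_{i,j+1})\,\delta_{i,j}^2\ge4C'p\sqrt{T\log T}.
$$

### 2.3 The Algorithm: Multiscale-LinUCB

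Put $\alpha=\sqrt{\log T/T}$ and $n=\lceil\alpha T\rceil$. The algorithm draws disjoint $n$-element sets $\bar B_1,\dots,\bar B_K\subseteq[1,T]$, uniformly and independently of the noise. This requires $Kn\le T$. For $T\ge2$, it follows that $K\le1/\alpha$ and $T\ge10$.

Take two disjoint sets $B_1,B_2\subseteq\bar B_i$. Let $X_k$ and $y_k$ be the design matrix and reward vector of arm $i$ on $B_k$. Let $\hat\theta_1,\hat\theta_2,\hat\theta$ be least-squares fits on $B_1$, $B_2$ and $B_1\cup B_2$. The test statistic $Z\ge0$ is given by

$$
Z^2=\|X_1(\hat\theta_1-\hat\theta)\|^2+\|X_2(\hat\theta_2-\hat\theta)\|^2. \tag{2}
$$

It depends only on fitted values, so singular designs are allowed, and an empty block contributes zero. Fix $\xi\in(1,2)$ and write $\Sigma_k=X_k^\top X_k/|B_k|$. Call the pair $(B_1,B_2)$ *balanced* if

$$
\min(|B_1|,|B_2|)\ge p\qquad\text{and}\qquad \xi^{-1}\Sigma_2\preceq\Sigma_1\preceq\xi\Sigma_2 .
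$$

> **Multiscale-LinUCB** (inputs $\xi$ and $C$). Set $\tau_i=1$ for every arm. In each round $t$:
>
> 1. If $t$ belongs to no $\bar B_i$, run one step of LinUCB.
> 2. If $t\in\bar B_i$, pull arm $i$ and give the observation to the detector only. For each cut $t'\in(\tau_i,t]$, form $B_1=\bar B_i\cap[\tau_i,t')$ and $B_2=\bar B_i\cap[t',t]$. If some cut is balanced and has $Z^2\ge Cp\log T$, *reset* arm $i$: set $\tau_i=t$ and erase its LinUCB data.

Thus a cut that fails the balance check is skipped and does not end the scan. The detection argument of DHS, which examines only the true cut, needs this too. Our proof is unchanged if the check is omitted or always passes.

**Assumption 3 (Well-conditioned regions).** There is a constant $A>0$, depending at most on $\xi$, such that the following holds for each change $(i,j)$ with probability at least $1-3/T$. The samples of $\bar B_i$ in two adjacent stationary regions $[a,c_{i,j})$ and $[c_{i,j},b)$ form a balanced pair whenever both regions have length at least $Ap\sqrt{T\log T}/\delta_{i,j}^2$.

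DHS impose balance on adjacent stationary regions without specifying a length. They apply it to a post-change region whose length has exactly the form above, and we ask nothing of shorter regions. Balance is a random event, and we let it fail with the probability that appears in their Proposition 1.

From now on, Assumptions 1–3 are in force with

$$
C=32,\qquad C'=C_\xi:=576\max(\xi,A).
$$

**Proposition 1.** *Every change satisfies $8\delta_{i,j}^2\le C_\xi p$.*

This is immediate under the usual normalization $|x^\top\theta|\le1$. DHS assume an inequality of this kind inside their delay proof. Appendix A derives it from the assumptions, so it is not an additional hypothesis.

## 3 Analysis

Once every change has been followed by a reset, LinUCB faces a stationary problem. Given the preselected rounds and the reset times, call an interval *clean* if it contains no change and no reset, and every arm that changed earlier has been reset since its latest change. We write $R_{\mathrm{LinUCB}}(S)$ for the stationary regret bound of LinUCB, meaning a bound on the expected regret of its rounds in a clean interval of length at most $S$. Arms may enter such an interval holding valid data, because the algorithm resets one arm at a time. Appendix B confirms that the usual $\tilde O(\sqrt S)$ bound applies.

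The first lemma is deterministic and handles both false alarms and missed changes.

**Lemma 1.** *Suppose that $\theta_1,\theta_2$ satisfy $\|X_k(\hat\theta_k-\theta_k)\|\le r$ for $k=1,2$.*

*(a) If $\theta_1=\theta_2$, then $Z^2\le2r^2$.*

*(b) If $|B_1|,|B_2|\ge m>0$, $\Sigma_2\preceq\xi\Sigma_1$, and $|x^\top(\theta_1-\theta_2)|\ge\delta$ for every row $x^\top$ of $X_2$, then $\delta\sqrt m\le2\sqrt\xi\,(Z+r)$.*

*Proof.* (a) By Pythagoras, for every $\theta$,

$$
\|y_k-X_k\theta\|^2=\|y_k-X_k\hat\theta_k\|^2+\|X_k(\hat\theta_k-\theta)\|^2 .
$$

So the pooled fit $\hat\theta$ minimizes $\sum_k\|X_k(\hat\theta_k-\theta)\|^2$, and the minimum is $Z^2$. Take $\theta=\theta_1$.

(b) Use the seminorms $\|v\|_k=(v^\top\Sigma_kv)^{1/2}=\|X_kv\|/\sqrt{|B_k|}$. By (2) and the hypothesis, $\|\theta_k-\hat\theta\|_k\le(Z+r)/\sqrt m$. Hence

$$
\delta\le\|\theta_1-\theta_2\|_2\le\sqrt\xi\,\|\theta_1-\hat\theta\|_1+\|\theta_2-\hat\theta\|_2\le\frac{2\sqrt\xi\,(Z+r)}{\sqrt m}.\qquad\square
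$$

We apply the lemma with $r=\sqrt{8p\log T}$, so that the algorithm's threshold reads $Z\ge2r$. On the two sides of each change, place the windows

$$
W_{i,j}^-=[c_{i,j}-\ell_{i,j},\,c_{i,j}),\qquad W_{i,j}^+=[c_{i,j},\,c_{i,j}+\ell_{i,j}),\qquad \ell_{i,j}=\Big\lceil\frac{C_\xi p\sqrt{T\log T}}{\delta_{i,j}^2}\Big\rceil .
$$

Since $\alpha\sqrt{T\log T}=\log T$, Proposition 1 and Assumption 2 give

$$
\alpha\ell_{i,j}\ge8\log T,\qquad 2\ell_{i,j}\le\frac{4C_\xi p\sqrt{T\log T}}{\delta_{i,j}^2}\le\min(S_{i,j},S_{i,j+1}). \tag{3}
$$

Each window fills at most half of its stationary period, so the windows of one arm are disjoint.

**Lemma 2.** *Let $G$ be the event that all of the following hold. Then $\mathbb P(G^c)\le5KD/T$.*

*(i) Whenever $B$ is the intersection of some $\bar B_i$ with an interval on which arm $i$ has a constant parameter $\theta$, the least-squares fit on $B$ satisfies $\|X_B(\hat\theta_B-\theta)\|\le r$.*

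*(ii) Every window $W_{i,j}^\pm$ contains at least $\alpha\ell_{i,j}/2$ points of $\bar B_i$.*

*(iii) The event in Assumption 3 occurs for every change.*

*Proof.* For (i), condition on the sets $\bar B_i$. The vector $X_B(\hat\theta_B-\theta)$ is the projection of the noise $\eta_B$ onto the column space of $X_B$. Its squared norm is $\sum_u\langle u,\eta_B\rangle^2$, summed over an orthonormal basis of at most $\min(p,n)$ vectors. Each $\langle u,\eta_B\rangle$ is 1-sub-Gaussian, so its square exceeds $8\log T$ with probability at most $2T^{-4}$. There are at most $Kn^2$ nonempty sets $B$, hence at most $Kn^3\le T^3$ pairs $(B,u)$. Thus (i) fails with probability at most $2/T$.

For (ii), the number $N$ of points in a window is hypergeometric with mean at least $\alpha\ell_{i,j}$. The Chernoff bound states that $\mathbb P(N\le\mathbb EN/2)\le e^{-\mathbb EN/8}$ [Janson et al., 2000, Theorems 2.1 and 2.10]. By (3), this is at most $1/T$.

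There are at most $K(D-2)$ changes. Each contributes $2/T$ for its windows and $3/T$ for (iii). Adding these probabilities proves the lemma. $\square$

On $G$, we can locate every reset.

**Lemma 3.** *On $G$, arm $i$ is reset exactly once in each window $W_{i,j}^+$, and at no other time.*

*Proof.* While $\tau_i$ and the current round lie in the same stationary period, (i) and Lemma 1(a) give $Z<2r$ at every cut, so no reset occurs. It therefore suffices to show, by induction on $j$, that some reset occurs in $W_{i,j}^+$.

When round $c_{i,j}$ begins, either $j=1$ and $\tau_i=1$, or $\tau_i\in W_{i,j-1}^+$ by induction. In both cases $[\tau_i,c_{i,j})$ is stationary and contains $W_{i,j}^-$. Let $t$ be the last point of $\bar B_i$ in $W_{i,j}^+$, and suppose no reset occurs in $[c_{i,j},t)$.

In round $t$, the cut at $c_{i,j}$ gives $B_1=\bar B_i\cap[\tau_i,c_{i,j})$ and $B_2=\bar B_i\cap W_{i,j}^+$. This pair is balanced by (iii), since $C_\xi\ge A$. By (ii), both sets have at least $m=\alpha\ell_{i,j}/2$ points, and

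$$
m\,\delta_{i,j}^2\ge\tfrac12C_\xi p\log T\ge36\,\xi r^2 .
$$

Lemma 1(b) now gives $Z+r\ge3r$, so the arm is reset in round $t$. $\square$

The regret bound follows by counting rounds.

**Theorem 1.** *Under Assumptions 1–3, with $C$ and $C'=C_\xi$ as above, Multiscale-LinUCB satisfies*

$$
R(T)\le\frac{4DC_\xi\,p\sqrt{T\log T}\,\Delta}{\underline\delta^2}+D\,R_{\mathrm{LinUCB}}(S_{\max})+K\Delta\sqrt{T\log T}.
$$

*In particular, (1) holds.*

*Proof.* Condition on the sets $\bar B_i$ and the rewards observed in them. This determines all reset times and whether $G$ occurs. It does not affect the law of the noise in the LinUCB rounds.

Let $\ell=\max\ell_{i,j}$. Remove the interval $[c,c+\ell)$ for each time $c$ at which some arm changes. At most $D\ell$ rounds are removed. What remains consists of at most $D$ intervals of length at most $S_{\max}$, and on $G$ these are clean by Lemma 3.

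Charge $\Delta$ for each removed round and for each of the $Kn$ preselected rounds. On $G^c$, charge $T\Delta$ in total. By Lemma 2,

$$
R(T)\le D\,R_{\mathrm{LinUCB}}(S_{\max})+\big(D\ell+K\sqrt{T\log T}+K+5KD\big)\Delta .
$$

By (3), $\ell\ge8/\alpha\ge8K$, so $K+5KD\le D\ell$. Also by (3), $2\ell\le4C_\xi p\sqrt{T\log T}/\underline\delta^2$. Substituting these two estimates completes the proof. $\square$

## 4 Extensions

### 4.1 Weaker Conditioning

The proof never uses $\xi<2$ or $\Sigma_1\preceq\xi\Sigma_2$. Theorem 1 therefore holds for every $\xi\ge1$. It also holds if the two-sided matrix comparison in the definition of balance is replaced by $\Sigma_2\preceq\xi\Sigma_1$.

### 4.2 Non-stationary Joint Linear Models

Suppose all arms share one parameter. Use a single preselected set of size $n\le T/2$, fix in advance the arm $i_t$ to be pulled if round $t$ is selected, and let a reset erase all LinUCB data. The detector then watches the single feature sequence $x_{t,i_t}$. If Assumptions 1–3 hold for that sequence, the same proof gives Theorem 1 with last term $\Delta\sqrt{T\log T}$.

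## 5 Conclusion

The regret bound of Multiscale-LinUCB rests on the accuracy of least squares over stationary intervals. If two blocks share a parameter, that parameter shows that the statistic is small. If their parameters are far apart, the pooled fit cannot be close to both. Each change therefore causes one prompt reset, and the remaining rounds are stationary.

## A Proof of Proposition 1

Put $w_0=Ap\sqrt{T\log T}/\delta_{i,j}^2$ and $w=\lceil w_0\rceil$. By Assumption 2, the regions of length $w$ on either side of $c_{i,j}$ are stationary. Balanced sets are nonempty, so by Assumption 3, $\bar B_i$ misses $[c_{i,j},c_{i,j}+w)$ with probability at most $3/T$.

A single round is missed with probability at least $1/2>3/T$, so $w\ge2$. Hence $w\le2w_0$, and $2w_0\le T/4$ by Assumption 2. Using $n\le T/2$, $n\le2\alpha T$, and $1-u\ge e^{-2u}$ on $[0,1/2]$, we get

$$
T^{-1/2}\ge\frac3T\ge\prod_{s=0}^{n-1}\Big(1-\frac{w}{T-s}\Big)\ge e^{-4wn/T}\ge e^{-16\alpha w_0}=T^{-16Ap/\delta_{i,j}^2}.
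$$

Therefore $8\delta_{i,j}^2\le256Ap\le C_\xi p$. $\square$

## B The Stationary LinUCB Term

This appendix and the next justify our conventions. Neither is used in the proof of Theorem 1.

Suppose all features and parameters have Euclidean norm at most 1. For each arm, LinUCB keeps $V_i=I+\sum xx^\top$ and the ridge estimate $\check\theta_i=V_i^{-1}\sum xy$, with sums over that arm's stored data. It plays the arm maximizing $x_{t,i}^\top\check\theta_i+\beta\|x_{t,i}\|_{V_i^{-1}}$. Take

$$
\beta=1+\sqrt{p\log(1+T)+2\log(KT)}.
$$

We follow the standard argument of Abbasi-Yadkori et al. [2011]. Their Theorem 2 states that, for a fixed parameter $\theta$ and adaptively chosen features, with probability at least $1-q$,

$$
\|\check\theta-\theta\|_V\le1+\sqrt{\log\det V+2\log(1/q)}\quad\text{at all times.}
$$

Fix a clean interval of length at most $S$. Apply this result to each arm from its latest reset, or from round 1, with $q=1/(KT)$. With probability at least $1-1/T$, all these errors are at most $\beta$. By optimism, each LinUCB round then costs at most $2\beta v_t$, where $v_t=\|x_{t,I_t}\|_{V_{I_t}^{-1}}\le1$.

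That round multiplies $\det V_{I_t}$ by $1+v_t^2\ge e^{v_t^2/2}$. Every determinant stays in $[1,(1+T)^p]$, whatever data the arm held at the start. Hence $\sum_tv_t^2\le2Kp\log(1+T)$. By Cauchy–Schwarz, and since the failure event costs at most $2S/T\le2$, we may take

$$
R_{\mathrm{LinUCB}}(S)=2\beta\sqrt{2KpS\log(1+T)}+2 .
$$

## C Balance on Complete Periods Is Not Enough

**Proposition 2.** *Fix $\xi\in(1,2)$ and any positive constants $C$ and $C'=C_\xi$. If Assumption 3 is imposed only on complete stationary periods, then (1) fails for arbitrarily large $T$, with or without the balance check.*

*Proof.* Take $K=p=2$, zero noise, and $T=s^4$ for a large integer $s$. Use LinUCB as in Appendix B, with ties broken in favor of arm 1. Arm 2 has zero features, so its reward and index are always 0.

Arm 1 has parameter $(-h,-h)$ for the first $s^3$ rounds and $(h,h)$ afterwards. Put $M=\lceil a\sqrt{T\log T}\rceil$. The feature of arm 1 is $e_1$ in the first $M$ rounds of period 1 and the first $(s-1)M$ rounds of period 2. Otherwise it is $e_2$. This divides time into four stretches, and $e_1$ occupies the same fraction of both periods. The constants $a\ge3$ and $0<h\le1/2$ are chosen below. For large $T$, Assumptions 1 and 2 hold and (1) is $\tilde O(\sqrt T)$.

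Each stretch contains at least $a\log T$ points of $\bar B_1$ in expectation. Choose $a$ large in terms of $\xi$. By the two-sided Chernoff bound, with probability at least $1-1/T$ all four counts are within a factor $\xi^{1/4}$ of their means. On this event the two complete periods are balanced, and the first count is at most $2a\log T$.

Until the third stretch ends, the vector $(h,-h)$ fits every observation of arm 1 exactly, except in the first stretch, where its error is $2h$. The statistic $Z^2$ is at most the pooled residual sum of squares, so $Z^2\le8ah^2\log T$ at every cut. If $h^2<C/(4a)$, no reset occurs during this time.

After $k$ LinUCB pulls in the first stretch, the index of arm 1 at $e_1$ is $-hk/(k+1)+\beta/\sqrt{k+1}$. It becomes negative within $O(\log T)$ pulls, and that stretch has at least $M-2n$ LinUCB rounds, which is more than enough. Observations at $e_2$ do not alter this index. So LinUCB plays arm 2 throughout the third stretch, and

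$$
R(T)\ge(1-1/T)\,h\,\big((s-1)M-2n\big)=\Omega(T^{3/4}).\qquad\square
$$
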